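# Class co-occurrence determines the worst-case accuracy of communication-limited federated learning under label skew

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated models trained on label-skewed clients often fall short of centralized accuracy. Common remedies correct the classifier or replace single predictions by prediction sets. We determine how much any such method can guarantee. Let $G$ be the graph on the $C$ classes that joins two classes when some client has enough examples of both. For realizable tasks with balanced test classes, one round of communication attains accuracy $\chi_f(G)/C$ up to sampling error, where $\chi_f$ is the fractional chromatic number. Our main result is a matching lower bound for arbitrary interactive protocols and arbitrary output predictors. Fix the numbers of clients and classes. For an explicit ReLU network with $p$ weights and $\tilde\Theta(p)$ training examples, exceeding this accuracy by a constant in the worst case requires $\tilde\Omega(p^2)$ bits. Up to logarithmic factors, this is the size of the entire training set, from which a centralized learner obtains accuracy $1-o(1)$. With any larger amount of data from the same local classes, $\tilde\Omega(p^{3/2})$ bits remain necessary. In the same regimes, the prediction set size needed for full coverage is the independence number of $G$, and the optimal cross-entropy is the label entropy minus the Körner entropy of $G$.

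## 1. Introduction

In federated learning (FL), clients train a common predictor while keeping their examples local. The standard model of heterogeneity for classification is *label skew*: each class looks the same at every client, but clients see the classes in different proportions. Methods such as FedAvg [2] and SCAFFOLD [3] are compared by how close they come to centralized accuracy and by how much they communicate.

Li, Schmidt, Alstrøm and Stich [1] observed that label skew affects the last layers of a network most strongly. Their method, FedPVR, corrects only those layers. They attribute its success to diverse feature extractors combined with a uniform classifier. Under strong skew a gap to centralized training persists in their experiments, and they close it with conformal prediction sets. Their non-convex guarantee concerns gradient norms, so it says nothing about this gap or about the size of the sets.

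This leaves three questions. How much of the gap can a better algorithm remove? How large must the prediction sets be? How much is gained by spending further rounds on the features?

We answer these questions in the minimax sense for realizable tasks, in which some model of a known finite class labels every input correctly. The answers depend on the partition through the graph $G$ of classes that occur together at a client. Our contributions are as follows.

- We prove a lower bound on the test loss of every communication-limited protocol, for every label partition and every bounded, continuous, convex loss (Theorem 2). The hard tasks are represented exactly by a ReLU network with $p$ weights.
- We match the bound with a simple one-round protocol, for fixed numbers of clients and classes and provided no local class count falls in a polylogarithmic window around $p$. With $\tilde\Theta(p)$ examples, the minimax loss stays asymptotically constant from one round until the budget is within logarithmic factors of the whole dataset (Corollary 1).
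- We evaluate this loss for top-1 accuracy, prediction sets and cross-entropy. It is given by the fractional chromatic number, the independence number and the graph entropy, respectively (Corollaries 2–4).

## 2. Related work

### 2.1 Federated learning

Several methods besides FedPVR treat label skew by repairing the classifier on top of federated features [4, 5]. Collins et al. [6] prove that FedAvg learns good features in a multi-task linear model. Our lower bound shows that realizability alone cannot support such a guarantee for non-linear networks. Voting among local models is used in one-shot FL [7], and our one-round rule adapts the unanimity rule for pairwise classifiers [8]. The new point is its optimality among protocols with polynomially more communication.

### 2.2 Communication lower bounds

Arjevani and Shamir [9] give lower bounds for distributed convex optimization. For classification, Balcan et al. [10] ask how much communication is needed when one party has the positive examples and another has the negative ones. For inputs in $\{0,1\}^d$ and classes of dimension $d$, they point out a gap between $\Omega(d)$ and $O(d^2)$ bits. They also show that a quadratic bound for parities disappears when the two parties may use predictors outside the class.

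Kane et al. [11] allow such predictors, but their realizable lower bound is only about linear in the dimension at constant error. Braverman et al. [12] obtain a bound that also grows with the description length of an example, for protocols that must fit every training example. For two clients with one class each, our bound applies to any constant advantage over guessing. It is $\tilde\Omega(d^2)$ with $\tilde O(d)$ examples and $\tilde\Omega(d^{3/2})$ with arbitrarily many.

The proof borrows several ideas. Hiding one informative coordinate follows [13, 14]. Moving all players along a common path resembles the gap-$\ell_\infty$ argument of [15]. Bounding the sensitivity of a transcript by its length follows [16]. Mixtures of independent subpopulations were used in [17] to prove that memorization can be necessary.

### 2.3 Conformal prediction and graph invariants

Conformal methods turn a trained model into sets with prescribed coverage [18]. Federated versions study how to calibrate these sets [19, 20], whereas we bound their size over all training and calibration procedures.

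We reduce FL to a game in which an adversary reveals a set containing the label. Such games are studied in [21]. For independent sets of a graph, their values are related to graph entropy [22, 23] and to the fractional chromatic number [24]. Our contribution is the reduction.

## 3. Method

### 3.1 Problem statement

A *task* is a family of class-conditional distributions $P_1,\dots,P_C$, with $C\ge2$. Client $i\in[N]$ receives $m_{iy}$ independent examples from $P_y$. The counts are public and arbitrary, so they may come from a Dirichlet partition. The test label has a public distribution $\mu$ with positive entries. A predictor $f$ maps inputs to actions and has risk
$$R(f)=\sum_y\mu_y\,\mathbb E_{x\sim P_y}\,\ell(f(x),y).$$

In an *$L$-bit protocol*, the clients write at most $L$ bits in total on a board visible to everyone. The board and shared randomness determine who writes next, when to stop, and the output $f$. Computation is unrestricted. Messages from the server are functions of the same information and are free.

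**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $N,\ i$ | Number of clients, client index |
| $C,\ y$ | Number of classes, class index |
| $m_{iy},\ m$ | Local class counts, their total $m\ge1$ |
| $L$ | Communication budget in bits |
| $M,\ p$ | Size parameter and number of weights of the hard network |
| $\alpha(G),\ \chi_f(G)$ | Independence number, fractional chromatic number |

### 3.2 Motivation

A client with enough examples of two classes can learn to separate them by itself. If no client has both, the separating feature must be found by comparing data across clients. The following graph records which case applies.

**Definition 1 (Co-occurrence graph).** Fix an integer $t\ge1$. Client $i$ *holds* class $y$ if $m_{iy}\ge t$. The graph $G_t$ on $[C]$ joins two distinct classes if some client holds both. An example is *rare* if its client does not hold its class, and $s_t$ is the number of rare examples.

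Local training can eliminate one endpoint of every edge, which leaves an independent set of candidate labels. If an adversary chooses this set subject to its containing the true label, the best achievable loss is
$$V(G)=\min_{(a_I)}\ \sum_y\mu_y\max_{I\ni y}\ell(a_I,y).\tag{1}$$
Here $I$ ranges over the independent sets of $G$, and $a_I$ is the action taken on seeing $I$.

### 3.3 A shared classifier on local models

> **Algorithm I: Unanimous vote**
>
> **Server:** compute a minimizer $(a_I)$ of (1) for $G_t$, with $a_\emptyset$ arbitrary.
>
> 1. Each client $i$ trains a classifier $h_i$ on its own data and sends it once.
> 2. For an input $x$, form $\Gamma(x)=\{y:\ h_i(x)=y\text{ for every client }i\text{ holding }y\}$.
> 3. Predict $f(x)=a_{\Gamma(x)}$.

The set $\Gamma(x)$ is independent, because a client holding two classes cannot predict both.

**Comparison with FedPVR.** FedPVR averages all layers in each round and adds control variates to the classifier. Algorithm I keeps the $N$ local networks separate and shares only the final decision rule. Its output is therefore an ensemble.

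### 3.4 Risk bounds

**Assumption 1 (Realizability).** There is a known finite class $\mathcal H$ and some $h\in\mathcal H$ with $P_y(h(x)=y)=1$ for every $y$.

**Assumption 2 (Loss).** The actions form a compact convex subset of a Euclidean space. Each $\ell(\cdot,y)$ is continuous and convex, with values in $[0,1]$.

Assumption 2 places no convexity requirement on the model. It covers classification error through randomized predictions.

**Theorem 1 (One round).** *Let Assumption 2 hold. If $\mathbb E\,P_y(h_i(x)\ne y)\le\varepsilon$ whenever client $i$ holds $y$, then Algorithm I satisfies*
$$\mathbb E R(f)\le V(G_t)+N\varepsilon.$$
*Under Assumption 1, choosing any $h_i\in\mathcal H$ consistent with the local data gives $\varepsilon=(1+\ln|\mathcal H|)/t$ and uses $N\lceil\log_2|\mathcal H|\rceil$ bits.*

The lower bound uses the class $\mathcal H_M$ of Section 4. It has $\ln|\mathcal H_M|=CM\ln M$ and is represented by a ReLU network with $p=\Theta(CM\log M)$ weights. One example takes $O(M\log C)$ bits.

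**Theorem 2 (Any protocol).** *Let Assumption 2 hold and let $M\ge2$. For all counts $(m_{iy})$, every $t\ge1$ and every $L$-bit protocol, there is a task realizable by $\mathcal H_M$ on which*
$$\mathbb E R(f)\ \ge\ V(G_t)-\frac{2s_t}{M}-3\sqrt{\frac CM}-120\,C^{3/2}\sqrt{\frac{L\,\min\{m,M^{3/2}\}\,\ln(CM)}{M^3}}.$$
*This holds even if all rare examples are made public for free.*

The last clause covers a server-side calibration set of size $o(M)$, which can be treated as an extra client with only rare examples.

**Corollary 1 (Minimax risk).** *Fix $N$, $C$, $\mu$, a loss satisfying Assumption 2, and sets $Y_1,\dots,Y_N$ covering $[C]$. Let $G$ join classes that lie in a common $Y_i$. As $M\to\infty$, suppose that $m_{iy}\ge M\ln^2M$ for $y\in Y_i$ and $m_{iy}=o(M)$ otherwise. Suppose also that $L\ge N\lceil\log_2|\mathcal H_M|\rceil$ and that one of the following holds:*

- ***Near-linear sample size:*** *$m=O(M\ln^2M)$ and $L\le M^2/\ln^4M$.*
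- ***Arbitrary sample size:*** *$L\le M^{3/2}/\ln^2M$.*

*Then the minimax risk of $L$-bit protocols, over tasks realizable by $\mathcal H_M$, converges to $V(G)$.*

In the first regime, one round costs $O(M\log M)$ bits and the entire dataset occupies $O(M^2\log^2M)$ bits. Pooling the data gives classification error $o(1)$, by Theorem 1 with a single client. Thus the budget at which protocols begin to improve on one round is determined up to logarithmic factors. All proofs are in Appendix B.

## 4. The hard network

An input is a pair $x=(\sigma,z)$, with a context $\sigma\in[C]\times[M]$ and a string $z\in[C]^M$. For a map $J$ from contexts to $[M]$, define
$$h_J(\sigma,z)=z_{J(\sigma)}.$$
The class $\mathcal H_M$ consists of all these classifiers. Learning means finding the relevant coordinate in each context, and a consistent classifier can be found by one scan of the data.

To represent $h_J$, let $n=\lceil\log_2M\rceil$ and give the positions distinct codes $\kappa_j\in\{\pm1\}^n$. An embedding layer maps $\sigma$ to a vector $\omega_\sigma\in\mathbb R^n$. The score of class $y$ is
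$$\sum_{j=1}^M\operatorname{ReLU}\big(\langle\kappa_j,\omega_\sigma\rangle-n+\mathbf 1[z_j=y]\big).$$
For $\omega_\sigma=\kappa_{J(\sigma)}$, every term with $j\ne J(\sigma)$ vanishes, and the score is $\mathbf 1[h_J(x)=y]$. With one-hot inputs, this sparsely connected network has $\Theta(CM\log M)$ weights.

In the hard tasks, many irrelevant coordinates are biased towards some label, with the same bias in every class. To a client that sees one class, the strongly biased ones look like the relevant coordinate. The biases vary continuously, which prevents clients from cheaply cancelling what their datasets have in common.

## 5. Consequences

Throughout this section we assume the counts and budgets of Corollary 1. All guarantees are worst-case over tasks realizable by $\mathcal H_M$. We write $u(I)=\sum_{y\in I}u_y$.

### 5.1 Communication and accuracy

**Corollary 2.** *For uniform $\mu$, the minimax top-1 accuracy converges to $\chi_f(G)/C$.*

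FedAvg, SCAFFOLD and FedPVR upload at most $2p$ numbers per client in a round. With $O(\log p)$ bits per number, they need $\tilde\Omega(p)$ rounds to exceed this accuracy by a constant in the first regime, and $\tilde\Omega(\sqrt p)$ rounds in the second. This holds for every choice of step sizes, local epochs and corrected layers.

**Table 2.** Limits for ten balanced classes and ten clients, each holding a different cyclic interval of classes. The entries follow from Corollaries 2 and 3.

| Classes per client | 1 | 2 | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|---|---|
| Top-1 accuracy | $1/10$ | $1/5$ | $1/3$ | $1/2$ | $1/2$ | $1$ |
| Set size for full coverage | 10 | 5 | 3 | 2 | 2 | 1 |

The number of classes per client does not determine the answer. With ten classes and two per client, a 10-cycle gives accuracy 20%, as do five disjoint pairs. Two disjoint 5-cycles give 25%, and all 45 pairs give 100%.

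### 5.2 Prediction sets

A randomized prediction set is described by inclusion probabilities $a\in[0,1]^C$. Its coverage is $a_y$ and its expected size is $\sum_ca_c$. Let $\alpha_y$ be the largest size of an independent set of $G$ containing $y$.

**Corollary 3.**

- ***Size bound at each input:*** *With expected size at most $k$ at every input, the minimax coverage converges to*
$$F_G(k)=\max\Big\{\sum_y\mu_yu_y:\ u\in[0,1]^C,\ u(I)\le k\text{ for all independent }I\Big\}.$$
*This equals $1$ exactly when $k\ge\alpha(G)$.*
- ***Average size:*** *Among protocols whose worst-case miscoverage tends to zero, the smallest limiting worst-case average size is $\sum_y\mu_y\alpha_y$.*

Prediction sets can therefore recover the centralized accuracy, as observed in [1]. Small sets can be guaranteed to do so exactly when $G$ has no large independent set.

### 5.3 Features and classifier

Let $H(\mu)$ be the Shannon entropy. The Körner entropy $H(G,\mu)$ is the minimum of $\sum_y\mu_y\ln(1/v_y)$ over $v$ in the convex hull of the indicator vectors of independent sets.

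**Corollary 4.** *The minimax test cross-entropy converges to $H(\mu)-H(G,\mu)$.*

In Corollaries 2–4, an optimal rule gives a fixed weight $u_y$ to each label in $\Gamma(x)$, with smoothing in the case of cross-entropy. Independently trained networks followed by a shared rule with $C$ parameters are thus asymptotically minimax optimal. This is one precise sense in which the principle of diverse features and a uniform classifier [1] is correct.

The same results limit that principle. In the hard network, everything except the embedding is known in advance. The remaining error comes from features that were never identified, so correcting the classifier cannot remove it within the budget.

## 6. Conclusion

For realizable tasks with fixed numbers of clients and classes, the co-occurrence graph determines what communication-limited FL can guarantee under label skew. One round attains this guarantee. At near-linear sample size, improving on it can cost almost as much as sending all the data.

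These are worst-case statements about a constructed network. Better results on natural images must use structure beyond realizability, and it would be useful to identify that structure. Our bounds need not match when a local class count lies between order $M$ and $M\ln^2M$. We also leave open the exact communication exponent with unlimited data, which lies between $3/2$ and $2$, and the exact minimax risk with label noise.

# Appendix

## A. Technicalities

We record a standard Gaussian inequality and the dual form of (1). For a distribution $P$, we write $Pg=\mathbb E_{x\sim P}\,g(x)$.

**Lemma 1 (Gaussian conditioning).** *Let $Z$ be a standard Gaussian vector, let $E$ have positive Lebesgue measure, and put $\pi(v)=\Pr(v+Z\in E)$. Then $\pi$ is positive and smooth, and*
$$\nabla\ln\pi(v)=\mathbb E[Z\mid v+Z\in E],\qquad\|\nabla\ln\pi(v)\|^2\le2\ln\frac1{\pi(v)}.$$

*Proof.* Differentiating the Gaussian density under the integral gives the identity. Call this conditional mean $\bar Z$. By Jensen's inequality,
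$$e^{\|\bar Z\|^2}\le\mathbb E\big[e^{\langle\bar Z,Z\rangle}\mid v+Z\in E\big]\le e^{\|\bar Z\|^2/2}/\pi(v).\qquad\square$$

**Lemma 2 (Dual form).** *Under Assumption 2, there are at most $C$ independent sets $I_r$ and weights $w_{ry}\ge0$, vanishing for $y\notin I_r$, such that*
$$\sum_rw_{ry}=\mu_y\ \text{ for all }y,\qquad V(G)=\sum_r\min_a\sum_yw_{ry}\,\ell(a,y).$$

*Proof.* Let $w$ range over nonnegative arrays $(w_{Iy})_{y\in I}$ with $\sum_Iw_{Iy}=\mu_y$. Then (1) equals $\min_{(a_I)}\max_w\sum_{I,y}w_{Iy}\ell(a_I,y)$. Both domains are compact and convex. The objective is continuous, convex in the actions and linear in $w$. The minimax theorem therefore gives an array $w$ with $V(G)=\sum_Iv_I$, where $v_I=\min_a\sum_yw_{Iy}\ell(a,y)$, and no array has a larger value.

Discard the zero rows of $w$. Maximize $\sum_I\lambda_Iv_I$ over the polytope $\{\lambda\ge0:\sum_I\lambda_Iw_{Iy}=\mu_y\text{ for all }y\}$, which contains the all-ones vector. An optimal vertex has at most $C$ nonzero entries. The rescaled rows $\lambda_Iw_{I\cdot}$ have the required properties. $\square$

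## B. Proofs of the risk bounds

We first prove the upper bound. We then prove a lower bound for players with one class each, and reduce every partition to that case.

### B.1 Proof of Theorem 1

If $y\in\Gamma(x)$, the loss is at most $\max_{I\ni y}\ell(a_I,y)$. Otherwise it is at most $1$, and some client holding $y$ has misclassified $x$. A union bound over clients gives the first claim.

Suppose client $i$ holds $y$. A classifier with error above $u$ on $P_y$ fits the client's examples with probability at most $e^{-ut}$. The expected error of a consistent $h_i$ on $P_y$ is therefore at most
$$\int_0^\infty\min\{1,|\mathcal H|e^{-ut}\}\,du=\frac{1+\ln|\mathcal H|}{t}.\qquad\square$$

### B.2 One class per player

**Construction.** There are $q\ge2$ players, $B$ blocks and $M\ge2$ coordinates. Let $m\ge1$ bound the total number of examples, and put $A=2\sqrt{\ln(qmM)}$.

For $v\in\mathbb R^q$, let $\nu_v$ be the law of $\arg\max_c(v_c+Z_c)$, with $Z$ standard Gaussian. In particular, $\nu_0$ is uniform. Let $e_1,\dots,e_q$ be the standard basis. Define a distribution $\Pi$ on $\mathbb R^q$ that returns $0$ with probability $1/2$, and otherwise returns $\xi e_a$, with $a$ uniform on $[q]$ and $\xi$ uniform on $[0,A]$.

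Independently for each block $b$, choose a *planted* coordinate $j_b$ uniformly. Set $\theta_{bj_b}=0$ and draw the other $\theta_{bj}$ independently from $\Pi$. Define distributions on pairs $(b,z)$ as follows.

- Under $P_0$, the block $b$ is uniform and the symbols $z_j\sim\nu_{\theta_{bj}}$ are independent given $b$.
- Under $P_y$, we draw from $P_0$ and overwrite $z_{j_b}$ with $y$.

Player $c$ receives independent examples from $P_c$, conditioned on fixed, publicly known block indices. The players run a deterministic $L$-bit protocol. Its transcript $\tau$ takes at most $2^L$ values.

**Gaussian experiment.** Let $\Theta=(\Theta_{cbj})$ be any array of vectors in $\mathbb R^q$. For each example of player $c$ in block $b$, generate symbol $j$ as the arg max of $\Theta_{cbj}$ plus fresh standard Gaussian noise. Let $Q_\Theta$ be the law of the transcript. The inputs that produce a given transcript form a product set across players, so
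$$Q_\Theta(\tau)=\prod_{c=1}^q\pi_c(\tau;\Theta_c),\tag{2}$$
where $\Theta_c$ collects the means of player $c$. A transcript that has probability zero for one array has probability zero for all arrays, and we omit such transcripts. Define the sensitivity at $(b,j)$ by
$$D_{bj}(\Theta)=\sum_\tau Q_\Theta(\tau)\sum_c\big\|\nabla_{\Theta_{cbj}}\ln Q_\Theta(\tau)\big\|.$$

**Lemma 3 (Total sensitivity).** *For every $\Theta$, we have $\sum_{b,j}D_{bj}(\Theta)\le\sqrt{2mML}$.*

*Proof.* There are at most $mM$ noise vectors, one for each example and coordinate. Let $\bar Z_l$ be the conditional mean of the $l$-th one given $\tau$. By Lemma 1 and the chain rule, $\nabla_{\Theta_{cbj}}\ln Q_\Theta(\tau)$ is the sum of the $\bar Z_l$ belonging to $(c,b,j)$. Hence
$$\sum_{c,b,j}\big\|\nabla_{\Theta_{cbj}}\ln Q_\Theta(\tau)\big\|\le\sum_l\|\bar Z_l\|\le\sqrt{mM\sum_l\|\bar Z_l\|^2}\le\sqrt{2mM\ln\frac1{Q_\Theta(\tau)}}.$$
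The last step is the inequality of Lemma 1. Now average over $\tau$, use concavity of the square root, and bound the entropy of $\tau$ by $L\ln2\le L$. $\square$

**Lemma 4 (Planting a coordinate).** *Fix $(b,j)$ and all entries of $\Theta$ elsewhere. Let $\Theta^v$ have $\Theta_{cbj}=v$ for all $c$, and let $\Theta^\star$ have $\Theta_{cbj}=Ae_c$ for all $c$. Then*
$$\operatorname{TV}(Q_{\Theta^0},Q_{\Theta^\star})\le2qA\ \mathbb E_{v\sim\Pi}\,D_{bj}(\Theta^v).$$

*Proof.* Fix $\tau$. Let $\psi_a(\xi)$ be the value of $\sum_c\|\nabla_{\Theta_{cbj}}\ln\pi_c(\tau;\cdot)\|$ at $\Theta^{\xi e_a}$, and put $\Psi_a(\xi)=\int_0^\xi\psi_a$. Integrating along the segment from $0$ to $\xi e_a$ gives
$$Q_{\Theta^{\xi e_a}}(\tau)\ge Q_{\Theta^0}(\tau)\,e^{-\Psi_a(\xi)}.\tag{3}$$
Along the full segment to $Ae_a$, the single term $\ln\pi_a$ also decreases by at most $\Psi_a(A)$. At that endpoint, player $a$ has the same means as in $\Theta^\star$. By (2),
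$$Q_{\Theta^\star}(\tau)\ge Q_{\Theta^0}(\tau)\prod_ae^{-\Psi_a(A)}.$$
Since $1-\prod_ax_a\le\sum_a(1-x_a)$ for $x_a\in[0,1]$, we obtain
$$\begin{aligned}Q_{\Theta^0}(\tau)-Q_{\Theta^\star}(\tau)&\le Q_{\Theta^0}(\tau)\sum_a\big(1-e^{-\Psi_a(A)}\big)\\&=\sum_a\int_0^A\psi_a(\xi)\,Q_{\Theta^0}(\tau)\,e^{-\Psi_a(\xi)}\,d\xi\\&\le\sum_a\int_0^A\psi_a(\xi)\,Q_{\Theta^{\xi e_a}}(\tau)\,d\xi.\end{aligned}$$
The last step uses (3). Summing positive parts over $\tau$ bounds the total variation by $\sum_a\int_0^AD_{bj}(\Theta^{\xi e_a})\,d\xi$. Finally, $\Pi$ has density $1/(2qA)$ on each segment. $\square$

**Lemma 5 (The output barely depends on the class).** *In the construction above, let each transcript specify a function $g_\tau(b,z)\in[0,1]$. For every $y\in[q]$,*
$$\mathbb E\,\big|P_yg_\tau-P_0g_\tau\big|\le3\sqrt{\frac qM}+24\,q\sqrt{\frac{mL\ln(qmM)}{B^2M}}.$$
*The expectation is over the parameters and the training data.*

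*Proof.* In the training data of player $c$, replace each planted symbol by a draw from $\nu_{Ae_c}$. Such a draw differs from $c$ with probability at most $qe^{-A^2/4}$. The data therefore change with probability at most $1/M$. At an additive cost of $1/M$, we may work in the Gaussian experiment with $\Theta_{cbj_b}=Ae_c$ and $\Theta_{cbj}=\theta_{bj}$ elsewhere. The test distributions stay the same.

Fix a block $b$. For a parameter vector $\theta=(\theta_1,\dots,\theta_M)$ with $\theta_j=0$, set
$$\delta(\tau,\theta,j)=\Big|\mathbb E_{z\sim\otimes_l\nu_{\theta_l}}\big[g_\tau(b,z)\,(q\mathbf 1[z_j=y]-1)\big]\Big|.$$
This is the absolute change in the mean of $g_\tau(b,\cdot)$ when $z_j$ is overwritten by $y$, so it lies in $[0,1]$. The functions $q\mathbf 1[z_j=y]-1$ with $\theta_j=0$ are orthogonal, with mean zero and variance $q-1$. Since $g_\tau$ has variance at most $1/4$, Bessel's inequality gives
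$$\sum_{j:\theta_j=0}\delta(\tau,\theta,j)^2\le\frac{q-1}4.\tag{4}$$

Draw $\theta\sim\Pi^M$ and, independently, a uniform ordered pair $(j,k)$ of distinct coordinates. Let $\mathbb E_j$, $\mathbb E_k$ and $\mathbb E_{jk}$ denote expectation conditional on $\theta_j=0$, on $\theta_k=0$, and on both. Each also averages over the parameters of the other blocks. Let $Q_j$, $Q_k$ and $Q_{jk}$ be the transcript laws when the indicated coordinates of block $b$ are planted. It suffices to bound the average over $b$ of
$$\Delta_b=\mathbb E_j\,\mathbb E_{\tau\sim Q_j}\,\delta(\tau,\theta,j).$$

*Step 1: select a second unbiased coordinate.* The law of $(j,\theta)$ under $\mathbb E_{jk}$ has density $\frac2{M-1}|\{l\ne j:\theta_l=0\}|$ with respect to its law under $\mathbb E_j$. This density has mean $1$ and variance $1/(M-1)$. Thus
$$\Delta_b\le\mathbb E_{jk}\,\mathbb E_{Q_j}\delta(\tau,\theta,j)+\frac1{\sqrt{M-1}}.$$

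*Step 2: move the planted coordinate.* Replacing $Q_j$ by $Q_k$ costs at most $\mathbb E_{jk}\operatorname{TV}(Q_j,Q_k)$. By the triangle inequality and symmetry, this is at most $2\,\mathbb E_{jk}\operatorname{TV}(Q_j,Q_{jk})$. Apply Lemma 4 at $(b,k)$. Redrawing $\theta_k$ from $\Pi$ restores the original law of the array $\Theta$, with $k$ uniform among the unplanted coordinates. The cost is therefore at most
$$\frac{4qA}{M-1}\ \mathbb E\sum_lD_{bl}(\Theta).$$

*Step 3: bound the effect of an unplanted coordinate.* By Cauchy–Schwarz and (4),
$$\mathbb E_{jk}\,\mathbb E_{Q_k}\delta(\tau,\theta,j)=\mathbb E_k\,\mathbb E_{Q_k}\ \frac2{M-1}\sum_{l\ne k:\,\theta_l=0}\delta(\tau,\theta,l)\le\sqrt{\frac{q-1}{M-1}}.$$

The law of $\Theta$ in Step 2 is the same for every $b$. Averaging over blocks and applying Lemma 3 gives
$$\mathbb E|P_yg_\tau-P_0g_\tau|\le\frac1M+\frac{1+\sqrt{q-1}}{\sqrt{M-1}}+\frac{4qA\sqrt{2mML}}{B(M-1)}.$$
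The claim follows from $M-1\ge M/2$, from $1+\sqrt{q-1}\le\sqrt{2q}$, and from the value of $A$. $\square$

### B.3 Proof of Theorem 2

Write $s=s_t$. We may assume $s\le M/2$, since otherwise the bound is negative. We construct a random task and bound its average risk. Some fixed task then satisfies the same bound.

**Case $m\le M^{3/2}$.** Take $I_r$ and $w_{ry}$ from Lemma 2 for $G_t$. For each $r$, draw an independent copy of the construction in B.2, with label set $I_r$ and $M$ blocks. Identify its blocks with the contexts $(r,b)$, and call its distributions $P_0^r$ and $P_y^r$. If $I_r=\{y\}$, let every symbol equal $y$, so that $P_y^r=P_0^r$. Set
$$P_y=\sum_r\frac{w_{ry}}{\mu_y}P_y^r.$$
This task is realizable by $\mathcal H_M$, with $J$ selecting the planted coordinates.

Put $g_y=\ell(f(\cdot),y)$. Since $P_0^r$ does not depend on the label, Lemma 2 gives
$$\sum_{r,y}w_{ry}P_0^rg_y=\sum_r\mathbb E_{x\sim P_0^r}\sum_yw_{ry}\,\ell(f(x),y)\ge V(G_t).$$
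Consequently,
$$R(f)\ge V(G_t)-\sum_{r,y}w_{ry}\,\big|P_y^rg_y-P_0^rg_y\big|.\tag{5}$$

Fix $r$ with $|I_r|\ge2$. Condition on all random choices of the protocol and on the contexts of all training examples. These are independent of the parameters. Call a block $(r,b)$ *clean* if it contains no rare example. There are $B\ge M-s\ge M/2$ clean blocks. Condition further on all parameters and examples outside these blocks. This fixes every rare example and leaves the law inside the clean blocks unchanged.

In the clean blocks, a client has examples only of classes in $I_r$ that it holds. Because $I_r$ is independent, there is at most one such class. For each $c\in I_r$, let one player simulate all clients that hold $c$. The remaining clients have fixed inputs and can be simulated by any player. We obtain a deterministic $L$-bit protocol in the setting of B.2.

Apply Lemma 5 to the clean blocks, and bound the difference on each other block by $1$. This gives
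$$\mathbb E\big|P_y^rg_y-P_0^rg_y\big|\le\frac sM+3\sqrt{\frac CM}+48\,C\sqrt{\frac{mL\ln(CmM)}{M^3}}.\tag{6}$$
The weights in (5) sum to one, and $\ln(CmM)\le3\ln(CM)$. This proves the first case.

**Case $m>M^{3/2}$.** Let $m'=\lceil M^{3/2}\rceil$, and draw the task above with $Cm'$ in place of $m$. For each class $y$, draw a *pool* of $m'$ independent examples from $P_y$, and let $\hat P_y$ be its empirical distribution. The task $(\hat P_y)$ is also realizable. We run the protocol on this task, generating the clients' examples from independent uniform indices into the pools. Let $\hat R$ be the risk for this task and $R$ the risk for $(P_y)$.

We first bound $R(f)$. Condition on the indices, and repeat the preceding argument with the pools as training data. A block is now clean if none of its pool elements is selected as a rare example. Player $c$ receives the pool elements of class $c$ in the clean blocks, and can again simulate every client holding $c$. Hence (5) and (6) hold with $Cm'\le2CM^{3/2}$ in place of $m$. Since $\ln(C^2m'M)\le3\ln(CM)$ and $48\sqrt6<118$,
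$$\mathbb ER(f)\ge V(G_t)-\frac sM-3\sqrt{\frac CM}-118\,C^{3/2}\sqrt{\frac{L\ln(CM)}{M^{3/2}}}.\tag{7}$$

We next compare the two risks. Condition on the parameters, the indices, the protocol's randomness and the at most $s$ pool elements selected as rare examples. The output $f$ now belongs to a fixed family of at most $2^L$ predictors. The remaining elements of pool $y$ are independent draws from $P_y$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\big[P_yg_y-\hat P_yg_y\big]\le\frac s{m'}+\sqrt{\frac{L\ln2}{2m'}}\le\frac sM+\sqrt{\frac L{M^{3/2}}}.$$
Averaging with weights $\mu_y$ and combining with (7) proves the required bound on $\mathbb E\hat R(f)$. $\square$

### B.4 Proofs of the corollaries

**Corollary 1.** Apply Theorem 1 with $t=\lceil M\ln^2M\rceil$. For large $M$ we have $G_t=G$, and the excess risk is $O(1/\ln M)$. For the lower bound, apply Theorem 2 with $t$ one more than the largest count $m_{iy}$ with $y\notin Y_i$, or with $t=1$ if there is no such count. Again $G_t=G$ for large $M$, and $s_t=o(M)$. In both regimes, the last term of Theorem 2 is $O(1/\sqrt{\ln M})$. By rescaling, the conclusion also holds for losses with any fixed bounded range. $\square$

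**Corollary 2 and the first part of Corollary 3.** Use the actions $\{a\in[0,1]^C:\sum_ca_c\le k\}$ and the loss $1-a_y$. Given $(a_I)$, the vector $u_y=\min_{I\ni y}a_{I,y}$ satisfies $u(I)\le k$, and the objective in (1) equals $1-\sum_y\mu_yu_y$. Conversely, any feasible $u$ gives actions $a_{I,y}=u_y\mathbf 1[y\in I]$ with this value. Thus $V(G)=1-F_G(k)$.

Since $\mu$ is positive, $F_G(k)=1$ exactly when the all-ones vector is feasible, that is, when $k\ge\alpha(G)$. For $k=1$ and uniform $\mu$, the quantity $C\,F_G(1)$ is the fractional clique number. It equals $\chi_f(G)$ by linear programming duality.

For vertex-transitive $G$ and uniform $\mu$, averaging $u$ over automorphisms gives $F_G(k)=\min\{1,k/\alpha(G)\}$. Cyclic intervals of length $l$ give $\alpha(G)=\lfloor C/l\rfloor$, which yields Table 2. $\square$

**Second part of Corollary 3.** Put $\bar\alpha=\sum_y\mu_y\alpha_y$. The set $\Gamma(x)$ misses the true label $y$ with probability $o(1)$, and otherwise has size at most $\alpha_y$. Its average size is therefore at most $\bar\alpha+o(1)$.

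For the lower bound, fix $K>0$ and use the loss $\sum_ca_c+K(1-a_y)$ on $[0,1]^C$. Let $V_K$ be its value in (1), let $(a_I)$ be optimal, and put $\gamma=\max_{I,\,y\in I}(1-a_{I,y})$. Choosing the indicator vector of $I$ as the action shows that $V_K\le C$. Hence $K\gamma\min_y\mu_y\le C$. Choosing a largest independent set containing each $y$ shows that $V_K\ge(1-\gamma)\bar\alpha$.

By Corollary 1, protocols with vanishing worst-case miscoverage have worst-case average size at least $V_K-o(1)$. Letting $K\to\infty$ completes the proof. $\square$

**Corollary 4.** Use probability vectors as actions, with loss $-\ln a_y$. The correspondence between $(a_I)$ and $u$ above, with any unused probability assigned arbitrarily, shows that (1) has value
$$V_0=\min\Big\{\sum_y\mu_y\ln\frac1{u_y}:\ u\ge0,\ u(I)\le1\text{ for all independent }I\Big\}.$$
The constraint set is the antiblocker of the convex hull of the independent sets. The entropy splitting theorem [23] states that the minima of $\sum_y\mu_y\ln(1/u_y)$ over a convex corner and over its antiblocker sum to $H(\mu)$. Therefore $V_0=H(\mu)-H(G,\mu)$.

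This loss is unbounded, so fix $0<\eta<1/C$ and restrict the actions to $a_y\ge\eta$ for all $y$. Call the resulting value $V_\eta$. The map $a\mapsto(1-C\eta)a+\eta\mathbf 1$ sends every probability vector into the restricted set and raises the loss by at most $c_\eta=-\ln(1-C\eta)$. In particular, $V_0\le V_\eta\le V_0+c_\eta$.

Corollary 1 applies to the restricted loss. Every limit point of the unrestricted minimax risk therefore lies in $[V_\eta-c_\eta,\,V_\eta]$. Letting $\eta\to0$ proves the claim. $\square$
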